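\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cross}{\mathrm{cr}}

\begin{document}

\title{Mover Designs with Selection on Unobserved Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mover designs usually recover average treatment effects by assuming parallel trends and ruling out selection on unobserved gains. I let levels, trends, gains, and mobility all depend on an unobserved type. I assume instead that outcomes do not depend on past treatments, that mobility is ignorable given type, and that different type distributions yield different outcome distributions (completeness). Serial dependence is unrestricted. With two periods and $K\ge2$ types, a number the researcher need not know, all average effects are generically identified if the origin--destination graph has $K$ edge-disjoint spanning trees. In models with densities bounded above and below, this condition is also generically necessary. I then allow an arbitrary type space and bounded outcomes. Under uniform completeness, independent and overlapping variation in route composition, and a spectral gap bounded away from zero, a semidefinite program estimates counterfactual means from two movers per route. It is consistent, in mean square across treatments, whenever the average number of routes per treatment diverges. With one mover per route no estimator has this property.
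\end{abstract}

\section{Introduction}

Much of what economists know about the effects of firms and places comes from people who move between them (Abowd et al., 1999; Finkelstein et al., 2016). Few people move between any given pair, so effects are assembled from chains of moves made by different people. Hull (2018) shows that such chains identify mover average treatment effects (MATEs) when trends are parallel and effects are homogeneous across movers, given observed covariates. These conditions exclude some of the main reasons to move. Workers seek firms that reward their own skills, and patients whose health is declining may choose different destinations from those whose health is stable. Huang et al.\ (2026) reject, in Italian data, the implication that different chains between the same firms give the same answer.

This paper shows that the many chains in a mover design can be used to correct for such selection. I suppose that mobility is ignorable given an unobserved type, which may affect the outcome differently under every treatment and in every period. I also assume that past treatments do not affect outcomes, and that two groups with the same outcome distribution under one treatment have the same type distribution. Movers who share an origin can then be compared before they move, and movers who share a destination can be compared afterward. The network carries these local comparisons to routes that have no endpoint in common. No instrument, untreated proxy, or restriction on the serial dependence of outcomes is used.

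There are three main results. Proposition 1 gives an observable linear condition under which a counterfactual mean is identified. The condition is also necessary, provided densities are bounded above and below and the type affects that mean. Proposition 2 translates the condition into a property of the network when there are $K$ types and parameters are generic. With two periods, the usual requirement of one spanning tree becomes a requirement of $K$ edge-disjoint spanning trees. If all routes among $J$ treatments are used, movers alone meet it exactly when $J\ge 2K+1$.

Proposition 3 removes the finite-type restriction and the need for many movers per route. It assumes bounded outcomes, a uniform form of completeness, and independent variation in route composition that satisfies an overlap condition. On networks with a spectral gap bounded away from zero, one convex program then recovers what the movers from each origin would experience under each treatment, with average squared error tending to zero. It needs two movers per route and a diverging average number of routes per treatment. The divergence can be arbitrarily slow relative to $J$. Proposition 4 shows that one mover per route is not enough.

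The closest earlier work is Bonhomme et al.\ (2019). Their two-period identification theorem for latent types takes the number of types as given and requires a mover's two outcomes to be independent given her type and firm classes. They also use route-level means, without serial independence, in a model where wages are linear in a scalar type. That argument is the nearest precursor of mine, which needs neither linearity nor a scalar type. Lei and Ross (2026) identify counterfactual means in a linear factor model of known rank $r$ by pooling local null-space restrictions, as I do. Their algorithm merges groups that share $r$ observed outcomes, whereas two distinct two-period routes share at most one. Kline (2024) and Huang et al.\ (2026) study what conventional firm effects measure when additivity fails.

Completeness is a standard assumption in work on proxy controls (Miao et al., 2018; Deaner, 2018). That work relies on proxies that satisfy exclusion restrictions. Here each measurement is affected by the treatment under which it is taken. The idea that a linear relation among groups' outcome distributions carries over to other potential outcomes appears in Shi et al.\ (2022) and Han and Xu (2023). I also borrow three tools. The combinatorial step in Proposition 2 rests on a theorem of Whiteley (1989). The use of one mover as an instrument for another follows the jackknife logic of Angrist et al.\ (1999). The analysis of a semidefinite program on a sparse graph by Grothendieck's inequality follows Gu\'edon and Vershynin (2016).

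Section 2 sets out the model and studies identification in a fixed network. Section 3 turns to estimation in large networks, and Section 4 concludes. Proofs are in the appendix.

\section{Identifying Effects from Mover Routes}

Individual $i$ takes treatment $J_{it}\in\{0,\dots,J-1\}$ in periods $t=0,\dots,T-1$. Call a treatment--period pair $v=(j,t)$ a \emph{cell}. The individual's \emph{route} $R_i$ is the set of $T$ cells she occupies. Let $\cE$ be the set of routes with positive probability in the study population, which may include or exclude stayers. Let $V$ be the set of cells on these routes and $\cE_v$ the set of routes through $v$.

In cell $v$ the individual has a vector of potential measurements $S_i^v\in[0,1]^q$. Its first coordinate is the potential outcome $Y_i^v$, and the leading case is $S_i^v=Y_i^v$. The researcher observes $R_i$ and $(S_i^v)_{v\in R_i}$. This notation imposes Hull's impersistence assumption, that past treatments do not affect current measurements. I add two assumptions:

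\begin{description}
\item[Assumption] LI (\emph{Latent ignorability}): There is a type $\theta_i$ in a standard Borel space $\Theta$ such that, for each cell $v$, the distribution of $S_i^v$ given $(\theta_i,R_i)$ is $A_v(\theta_i)$.
\item[Assumption] C (\emph{Completeness}): For each cell $v$, distinct type distributions $w$ give distinct mixtures $wA_v=\int A_v(\theta)\,dw(\theta)$.
\end{description}

Assumption LI does not relate the kernels $A_v$ of different cells, so trends and gains may vary freely with type. It places no restriction on the dependence between an individual's measurements in different periods. It does rule out route-specific shocks to outcomes, and selection on anything that matters for outcomes and is not part of $\theta_i$. With finitely many types, Assumption C says that the type-specific distributions in each cell are linearly independent. These assumptions neither imply nor follow from parallel trends.

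Let $w_e$ be the distribution of types on route $e$, which I call its \emph{composition}. Write $wz=\int z\,dw$ and $m_v(\theta)=E[Y_i^v\mid\theta_i=\theta]$. A target population is a known probability vector $p$ on $\cE$. Its composition is $w_p=\sum_ep_ew_e$, and its mean potential outcome in cell $v$ is
\begin{align}
\mu_v(p)=w_pm_v .
\end{align}
When $p$ holds the route shares of movers, $MATE_{jt}=\mu_{(j,t)}(p)-\mu_{(0,t)}(p)$.

A parameter is \emph{identified} if it has the same value in every model that satisfies LI and C and generates the observed distribution. The competing models may have any type space. For converse results I call a model \emph{interior} if there are probability measures $\nu$ on $\Theta$ and $Q_v$ on $[0,1]^q$ for which the following densities exist and are uniformly bounded above and away from zero: that of $A_v(\theta)$ relative to $Q_v$, and that of $(\theta_i,(S_i^v)_{v\in e})$ given $R_i=e$ relative to $\nu\times\prod_{v\in e}Q_v$.

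\subsection{Balanced Comparisons}

Consider three two-period routes: $j\to k$, $j\to k'$, and $j'\to k'$. Suppose the first two have the same distribution of outcomes before the move, and the last two have the same distribution after it. By Assumption C all three have the same composition. The post-move outcomes of the $j\to k$ movers therefore reveal what the $j'\to k'$ movers would have experienced in $k$, even if nobody moves from $j'$ to $k$.

Exact matches of this kind are rare, but the argument applies equally to linear combinations of routes. Let $P_{ev}=w_eA_v$, which is observed when $v\in e$. Define the \emph{balances} at cell $v$, and their sum over cells, by
\begin{align}
\cN_v=\Big\{a\in\R^{\cE}:\ a_e=0\text{ for }e\notin\cE_v,\ \ \sum_{e\in\cE_v}a_eP_{ev}=0\Big\},\qquad \cN=\sum_{v\in V}\cN_v .
\end{align}
Both are functions of the observed distribution.

\begin{description}
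\item[Proposition] 1: Suppose LI and C hold, and fix a cell $v$ and a population $p$.

(i) If $p-b\in\cN$ for some $b\in\R^{\cE}$ supported on $\cE_v$, then the distribution of $S_i^v$ in population $p$ is identified and equals $\sum_eb_eP_{ev}$. In particular,
\begin{align}
\mu_v(p)=\sum_{e\in\cE_v}b_e\,E[Y_i^v\mid R_i=e].
\end{align}
(ii) If no such $b$ exists, the model is interior, and $m_v$ is not $\nu$-almost everywhere constant, then $\mu_v(p)$ is not identified.
\end{description}

The weights $b$ form a synthetic version of the target population from routes that pass through $v$. Its validity is established by balances observed elsewhere in the network. Part (ii) says that the joint distribution of outcomes over time adds nothing to this, as far as point identification in interior models is concerned. The model is also testable: any element of $\cN$ that is supported on $\cE_v$ must belong to $\cN_v$.

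\subsection{How Many Routes Are Needed?}

Proposition 1 is useful only if balances are plentiful. With $K$ types, any $K+1$ routes through a cell satisfy one. Whether the balances fit together depends on the network.

For a partition $\cP$ of a set of cells $U\subseteq V$, let $|\cP(e)|$ be the number of blocks that route $e$ meets. Define the number of crossings as $\cross(\cP)=\sum_e\max\{|\cP(e)|-1,0\}$. Call $U$ \emph{$K$-connected} if
\begin{align}
\cross(\cP)\ge K(|\cP|-1)\quad\text{for every partition $\cP$ of $U$.}\label{eq:conn}
\end{align}
A single cell is $K$-connected. Say that route $e$ \emph{reaches} cell $v$ if $e$ meets a $K$-connected set that contains $v$.

When $T=2$ the routes are the edges of a bipartite graph, with origin cells on one side and destination cells on the other. By the theorem of Tutte (1961) and Nash-Williams (1961), condition \eqref{eq:conn} then holds exactly when the subgraph on $U$ has $K$ edge-disjoint spanning trees.\footnote{For general $T$, condition \eqref{eq:conn} is known as weak partition connectivity. It plays a related role in coding theory; see Alrabiah et al.\ (2024).}

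\begin{description}
\item[Proposition] 2: Suppose LI and C hold with $\Theta=\{1,\dots,K\}$ and $K\ge2$. Fix the network, a nonempty set of routes $F\subseteq\cE$, and cells $v\neq v'$.

(i) For almost every $(w_e)_{e\in\cE}$: if every route in $F$ reaches $v$, then $\mu_v(p)$ is identified for every population $p$ on $F$.

(ii) For almost every value of the compositions, the population $p$ on $F$, and the type-specific means $(m_u)_{u\in V}$, the following holds in every interior model with these values. The effect $\mu_v(p)-\mu_{v'}(p)$ is identified if and only if every route in $F$ reaches both $v$ and $v'$.
\end{description}

``Almost every'' refers to Lebesgue measure on the relevant simplices and cubes. The number $K$ describes the true model only. The researcher need not know it, or know that it is finite.

\begin{description}
\item[Corollary] 1: Take $F=\cE$ and suppose every period has at least two cells. Under the conditions of Proposition 2(ii), all within-period average treatment effects for population $p$ are identified if and only if $V$ is $K$-connected. If $T=2$ and $\cE$ consists of all $J(J-1)$ mover routes, this holds if and only if $J\ge2K+1$.
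\end{description}

Each additional type thus requires one more spanning tree. Routes that only overidentify a model with homogeneous effects are the ones that identify a model with unobserved heterogeneity. If stayers are included in $\cE$ and satisfy LI, the result covers their average effects as well.

The exceptional null set contains some familiar cases. For example, Section 3.3 shows that identification can fail when composition depends only on the destination. Some variation in composition must be specific to the origin--destination pair. A scalar moving cost supplies enough, and it need not be observed:

\begin{description}
\item[Corollary] 2: Suppose LI and C hold with $K\ge2$ types, $T=2$, and $V$ is $K$-connected. On each route $e=\{u,v\}$ let
\begin{align}
w_e(\theta)\propto a_u(\theta)\,a_v(\theta)\exp(-\gamma_\theta C_e),
\end{align}
where the $a_u$ are any positive functions and $\gamma_1,\dots,\gamma_K$ are distinct. Then, for almost every cost vector $(C_e)_{e\in\cE}$, every $\mu_v(p)$ is identified.
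\end{description}

The same network condition extends Hull's result to unobserved controls. Let $T=2$, and suppose his conditional parallel trends and effect homogeneity assumptions hold route by route, with $\theta_i$ as the control. Outcome growth from origin $u$ to destination $v$ then satisfies
\begin{align}
E[\Delta Y_i\mid\theta_i,R_i=\{u,v\}]=g_v(\theta_i)-g_u(\theta_i).\label{eq:growth}
\end{align}
Here $g_{(j,1)}$ is the type-specific time-1 effect of treatment $j$ on movers, and $g_{(j,0)}$ is this effect less the type-specific trend in $j$. For a population $p$ of movers, $MATE_{j1}=w_p(g_{(j,1)}-g_{(0,1)})$.

\begin{description}
\item[Corollary] 3: Let $T=2$. Suppose the outcome satisfies \eqref{eq:growth}, and that measurements $S_i^v$, which need not include the outcome, satisfy LI and C with $K\ge2$ types. If $V$ is $K$-connected then, for almost every $(w_e)$, every population $p$, and all destinations $v\ne v'$,
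\begin{align}
w_p(g_v-g_{v'})=\sum_e\omega_e\,E[\Delta Y_i\mid R_i=e],
\end{align}
where the weights $\omega$ can be computed from $p$ and $\cN$. The effect is identified among all models that satisfy \eqref{eq:growth}, LI, and C.
\end{description}

In this version selection on the level of the outcome is unrestricted. It suits cases where the natural control is itself affected by treatment. Recorded diagnoses, for instance, reflect both a patient's health and local diagnostic practice (Finkelstein et al., 2017).

\section{Estimating Effects in Large Networks}

Section 2 has two limitations. With a continuum of types, the routes through a cell will typically have linearly independent distributions, so there are no exact balances. In addition, most routes in real data have too few movers for their distributions to be estimated. I now show that a large network can overcome both problems. Throughout this section $T=2$ and the route graph is connected.

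\subsection{Assumptions}

Let $d_v=|\cE_v|$, let $\pi_v=d_v/(2|\cE|)$, and let $d=2|\cE|/|V|$ be the average degree. Let $\lambda$ be the second smallest eigenvalue of the normalized Laplacian of the graph. This spectral gap also governs the precision of conventional mover regressions (Jochmans and Weidner, 2019). The network and the kernels $A_v$ are fixed, while the compositions are now random.

\begin{description}
\item[Assumption] RS (\emph{Route sampling}): Two movers are observed on each route. The triples formed by $w_e$ and the two movers' records are independent across routes. Given $w_e$, the two records are independent, and each has $S_i^v\sim w_eA_v$ for $v\in e$.
\item[Assumption] RO (\emph{Route overlap}): There is $c\in(0,1]$ such that $E[(w_ez)^2]\ge c\,E[(w_fz)^2]$ for all routes $e,f$ and all bounded measurable $z$.
\item[Assumption] UC (\emph{Uniform completeness}): For each $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that, for all cells $u,v$ and all type distributions $w,w'$,
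\begin{align}
W(wA_u,w'A_u)\le\delta(\varepsilon)\quad\Longrightarrow\quad|wm_v-w'm_v|\le\varepsilon .
\end{align}
Here $W$ is the 1-Wasserstein distance for the sup norm on $[0,1]^q$.
\end{description}

Assumption RS is the sampling version of LI. It still leaves the dependence between a mover's two periods free.

Assumption RO allows systematic sorting. It requires that composition also vary idiosyncratically in any direction in which routes differ systematically. It holds in each of the following cases:
\begin{itemize}
\item The laws of the $w_e$ have likelihood ratios bounded by $1/c$.
\item There are finitely many types, and each matrix $E[w_ew_e']$ has eigenvalues of at least $c$.
\item A share $\rho>0$ of each route has the type of a single pioneer. The pioneer and the remaining movers are drawn from $\bar w_e$, where $\bar w_e\ge c_0\bar w_f$ for all $e,f$. Then $E[(w_ez)^2]\ge\rho^2\bar w_e(z^2)$, so $c=\rho^2c_0$ works for any type space.
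\end{itemize}

Assumption UC says that groups which look nearly alike in one cell would have nearly the same mean outcome in any other. It holds if $\Theta$ is a compact metric space and the kernels come from a family of continuous, complete kernels that is compact under uniform convergence. Otherwise a convergent sequence of counterexamples would contradict completeness in the limit. The estimator below uses no knowledge of $\Theta$, $c$, or $\delta(\cdot)$.

\subsection{Estimation with Two Movers per Route}

Place a grid of mesh $1/n$ on $[0,1]^q$, with points $s_1,\dots,s_L$ and $L=(n+1)^q$. Let $y_\ell$ be the first coordinate of $s_\ell$, and let $\psi_\ell(s)$ be the multilinear interpolation weights. These weights are nonnegative, sum to one, and satisfy $\sum_\ell\psi_\ell(s)s_\ell=s$.

The estimator assigns a vector $x_{v\ell}$ to each cell and grid point, and a vector $\beta_v$ to each cell. All lie in $\R^{|V|(L+1)}$. A person with measurement $s$ in cell $v$ receives the score $\phi_v(s)=\sum_\ell\psi_\ell(s)x_{v\ell}$. For mover $i\in\{1,2\}$ on a route $e$ from $u$ to $v$, the change in score is $\Delta\phi_{ei}=\phi_v(S_{ei}^v)-\phi_u(S_{ei}^u)$. Given $B\ge1$, solve
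\begin{align}
\min_{x,\beta}\ \widehat Q(x)=\frac1{|\cE|}\sum_e\langle\Delta\phi_{e1},\Delta\phi_{e2}\rangle
\quad\text{subject to}\quad
\langle\beta_v,x_{v\ell}\rangle=y_\ell,\ \ \|x_{v\ell}\|\le B,\ \ \|\beta_v\|\le1 .\label{eq:sdp}
\end{align}
Writing $o(e)$ for the origin of route $e$, set
\begin{align}
\widehat\mu_v(p)=\sum_ep_e\,\frac12\sum_{i=1}^2\big\langle\widehat\beta_v,\ \widehat\phi_{o(e)}(S_{ei}^{o(e)})\big\rangle .\label{eq:est}
\end{align}
The objective, the constraints, and the estimate are all linear in the Gram matrix of the vectors. Problem \eqref{eq:sdp} is therefore a semidefinite program. It is always feasible, since all vectors can be taken on one line.

The program looks for a score whose mean, for each type, is the same in every cell. The mean of such a score does not change along any route. The two movers are independent given $w_e$, so their cross-product is unbiased for the squared mean change, whatever the serial dependence. The equality constraint makes $\beta_v$ convert scores into outcomes in cell $v$. Equation \eqref{eq:est} applies this conversion to people who were never in $v$.

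Let $\alpha(B,n)$ be the minimum of $E[\widehat Q(x)]$ over the feasible set. Let $p^u$ be the uniform distribution on the routes leaving origin $u$. Measure error by
\begin{align}
MSE(p)=E\Big[\sum_{v\in V}\pi_v\big(\widehat\mu_v(p)-\mu_v(p)\big)^2\Big].
\end{align}

\begin{description}
\item[Proposition] 3: Suppose RS and RO hold and $L\le d$. Define
\begin{align}
\tau=\frac{150}{c^2\lambda}\Big(\alpha(B,n)+B^2\sqrt{L/d}\Big).
\end{align}
(i) For every nonrandom population with $\max_ep_e\le\kappa/|\cE|$, we have $MSE(p)\le\kappa\tau$. Moreover,
\begin{align}
\sum_{\text{origins }u}\frac{d_u}{|\cE|}\,MSE(p^u)\le\tau .\label{eq:matrix}
\end{align}
(ii) If UC also holds, then $\alpha(B,n)\to0$ as $B,n\to\infty$. The convergence is uniform over all networks, type spaces, and models with the same $q$ and $\delta(\cdot)$.

Consequently, consider any sequence of designs with common $q$ and $\delta(\cdot)$, with $c$ and $\lambda$ bounded away from zero, and with $d\to\infty$. If $B,n\to\infty$ and $B^4L/d\to0$, then $\tau\to0$.
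\end{description}

The first bound covers the means whose differences are the MATEs. Bound \eqref{eq:matrix} covers the whole table of what movers from each origin would experience in each cell. Sorting and complementarities between people and places can thus be studied without assuming that their effects add up.

The number of treatments does not enter $\tau$, so the share of origin--destination pairs that are ever used may tend to zero. The guarantee is an average across cells, and does not apply to a single cell chosen in advance. With a general type space the rate depends on $\delta(\cdot)$ and may be slow. Suppose instead that there are $K$ types and that, on a fixed grid, the matrices $\big(E[\psi_\ell(S_i^v)\mid\theta]\big)_{\theta,\ell}$ have $K$th singular value bounded away from zero. The appendix shows that $\alpha=0$ for a fixed $B$, so that $\tau=O(d^{-1/2})$ when $c$ and $\lambda$ are bounded away from zero.

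\subsection{One Mover per Route}

The second mover on each route is needed, even in the densest networks.

\begin{description}
\item[Proposition] 4: Let $J\ge4$ be even, let $\cE$ consist of all mover routes, and split the treatments into two equal groups. There are two models, each with two types and a binary outcome, that satisfy LI, C, RS, RO, and UC with constants independent of $J$ and have the following properties. With one mover per route they generate the same distribution of data. The time-1 average effect of any treatment in the first group, relative to any in the second, is $0$ in one model and $1/16$ in the other.
\end{description}

In both models, movers bound for the first group have higher outcomes before and after the move. In one, the gap persists because types matter equally in both periods. In the other, the gap due to types halves and a treatment effect makes up the difference. Idiosyncratic variation in composition distinguishes the two, but only fellow movers reveal that variation. If it is removed from the example, composition depends only on the destination, and the models agree however many movers are observed.

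\section{Conclusions}

Selection on unobserved gains and trends need not prevent a mover design from identifying average effects. Under latent ignorability and completeness, additional routes can take the place of parallel trends, effect homogeneity, and serial independence. In generic interior two-period models, the requirement is one spanning tree per type. With an arbitrary type space, two movers per route suffice in large, well-connected networks under the sampling, overlap, and uniformity conditions of Section 3.

The approach still requires measurements that past treatments do not affect, and it rules out route-specific shocks to them. I have not derived confidence intervals or shown that the rate in Proposition 3 is optimal. Both would be useful for applications.

\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item Abowd, J., F. Kramarz, and D. Margolis (1999): ``High Wage Workers and High Wage Firms,'' \emph{Econometrica}, 67.
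\item Alrabiah, O., V. Guruswami, and R. Li (2024): ``Randomly Punctured Reed--Solomon Codes Achieve List-Decoding Capacity over Linear-Sized Fields,'' arXiv:2304.09445.
\item Angrist, J., G. Imbens, and A. Krueger (1999): ``Jackknife Instrumental Variables Estimation,'' \emph{Journal of Applied Econometrics}, 14.
\item Bonhomme, S., T. Lamadon, and E. Manresa (2019): ``A Distributional Framework for Matched Employer Employee Data,'' \emph{Econometrica}, 87.
\item Deaner, B. (2018): ``Proxy Controls and Panel Data,'' arXiv:1810.00283.
\item Fan, K. (1953): ``Minimax Theorems,'' \emph{Proceedings of the National Academy of Sciences}, 39.
\item Finkelstein, A., M. Gentzkow, P. Hull, and H. Williams (2017): ``Adjusting Risk Adjustment: Accounting for Variation in Diagnostic Intensity,'' \emph{New England Journal of Medicine}, 376.
\item Finkelstein, A., M. Gentzkow, and H. Williams (2016): ``Sources of Geographic Variation in Health Care: Evidence from Patient Migration,'' \emph{Quarterly Journal of Economics}, 131.
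\item Godsil, C. and G. Royle (2001): \emph{Algebraic Graph Theory}, Springer.
\item Gu\'edon, O. and R. Vershynin (2016): ``Community Detection in Sparse Networks via Grothendieck's Inequality,'' \emph{Probability Theory and Related Fields}, 165.
\item Han, S. and H. Xu (2023): ``On Quantile Treatment Effects, Rank Similarity, and Variation of Instrumental Variables,'' Working Paper.
\item Huang, X., T. Lamadon, M. Mogstad, A. Shaikh, and D. Wilhelm (2026): ``Do Firm Effects Add Up?'' arXiv:2611.35915.
\item Hull, P. (2018): ``Estimating Treatment Effects in Mover Designs,'' arXiv:1804.06721.
\item Jochmans, K. and M. Weidner (2019): ``Fixed-Effect Regressions on Network Data,'' \emph{Econometrica}, 87.
\item Kline, P. (2024): ``Firm Wage Effects,'' in \emph{Handbook of Labor Economics}, vol.\ 5.
\item Lei, L. and B. Ross (2026): ``Estimating Counterfactual Matrix Means with Short Panel Data,'' arXiv:2312.07520.
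\item Miao, W., Z. Geng, and E. Tchetgen Tchetgen (2018): ``Identifying Causal Effects with Proxy Variables of an Unmeasured Confounder,'' \emph{Biometrika}, 105.
\item Nash-Williams, C. (1961): ``Edge-Disjoint Spanning Trees of Finite Graphs,'' \emph{Journal of the London Mathematical Society}, 36.
\item Shi, C., D. Sridhar, V. Misra, and D. Blei (2022): ``On the Assumptions of Synthetic Control Methods,'' \emph{Proceedings of AISTATS}.
\item Tutte, W. (1961): ``On the Problem of Decomposing a Graph into $n$ Connected Factors,'' \emph{Journal of the London Mathematical Society}, 36.
\item Whiteley, W. (1989): ``A Matroid on Hypergraphs, with Applications in Scene Analysis and Geometry,'' \emph{Discrete and Computational Geometry}, 4.
\end{description}

\section*{Appendix}

\subsubsection*{Proof of Proposition 1}

Assumption C implies that $\xi\mapsto\xi A_u$ is injective on finite signed measures. Indeed, if $\xi A_u=0$ then $\xi$ has total mass zero, so it is a multiple of a difference of two probability measures. Hence $\cN_u$ consists of the vectors $a$ supported on $\cE_u$ with $\sum_ea_ew_e=0$.

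It follows that $\sum_ea_ew_e=0$ for every $a\in\cN$. If $p-b\in\cN$, then $w_p=\sum_eb_ew_e$. Applying $A_v$ proves (i), because the same $b$ works in every model that generates the data.

For (ii), consider the following system in $r\in\R^{\cE}$ and bounded measurable functions $(z_u)_{u\in V}$:
\begin{align}
r_e=w_ez_u\quad\text{for all }e\in\cE\text{ and }u\in e.\label{eq:sys}
\end{align}
A vector $r$ is orthogonal to $\cN_u$ exactly when $w_e\mapsto r_e$ extends to a linear functional on the span of $\{w_e:e\in\cE_u\}$. This span is finite-dimensional and bounded functions separate its points, so every such functional is integration of some bounded $z_u$. Thus $r\perp\cN$ if and only if \eqref{eq:sys} holds for some $z$.

Let $\cI_v$ be the sum of $\cN$ and the space of vectors supported on $\cE_v$. Then
\begin{align}
\cI_v^\perp=\{r:\ (r,z)\text{ solves \eqref{eq:sys} for some $z$ with }z_v=0\}.\label{eq:perp}
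\end{align}

\begin{description}
\item[Lemma] 1: Let the model be interior and satisfy LI and C. Let $(r,z)$ solve \eqref{eq:sys}, and let $\eta$ be a signed measure with mass zero and bounded $\nu$-density. For all small $|\varepsilon|$ there is an observationally equivalent model satisfying LI and C in which, for every cell $u$ and population $p$,
\begin{align}
\widetilde\mu_u(p)=\mu_u(p)+\varepsilon\,\frac{(p'r-w_pz_u)\,\eta m_u}{1+\varepsilon\,\eta z_u}.\label{eq:pert}
\end{align}
\end{description}

\noindent\emph{Proof.} Keep the route probabilities, and put
\begin{align*}
\widetilde w_e=w_e+\varepsilon r_e\eta,\qquad
\widetilde A_u(\theta)=A_u(\theta)-k_u\,z_u(\theta)\,\eta A_u,\qquad
k_u=\frac{\varepsilon}{1+\varepsilon\,\eta z_u}.
\end{align*}
By interiority these are probability measures for small $|\varepsilon|$. Expanding gives, for all $e$ and $u$,
\begin{align*}
\widetilde w_e\widetilde A_u=P_{eu}+k_u(r_e-w_ez_u)\,\eta A_u .
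\end{align*}
This yields \eqref{eq:pert}, and shows that $\widetilde w_e\widetilde A_u=P_{eu}$ when $u\in e$.

The new kernels are complete. If $\xi\widetilde A_u=0$, injectivity of $A_u$ gives $\xi=k_u(\xi z_u)\eta$. Integrating $z_u$ and using $k_u\,\eta z_u\ne1$ gives $\xi z_u=0$, so $\xi=0$.

It remains to match the joint distribution on each route $e$. Let $f_e(\theta,(s_u)_{u\in e})$ be the original joint density. Let $h(\theta)$ be the $\nu$-density of $\widetilde w_e-w_e$. Let $h_u(\theta,s_u)$ be the $\nu\times Q_u$-density of $\widetilde w_e(d\theta)\widetilde A_u(\theta)(ds_u)-w_e(d\theta)A_u(\theta)(ds_u)$. These functions are uniformly $O(\varepsilon)$. For $u\in e$ they satisfy $\int h_u\,dQ_u=h$ and $\int h_u\,d\nu=\int h\,d\nu=0$. Define
\begin{align*}
\widetilde f_e=f_e+\sum_{u\in e}h_u-(T-1)h .
\end{align*}
This is positive for small $|\varepsilon|$. Integrating out $\theta$ returns the original density of the observed measurements. Integrating out all measurements except $s_u$ gives the law $\widetilde w_e(d\theta)\widetilde A_u(\theta)(ds_u)$. Finally, for $u\notin e$, draw $S_i^u$ from $\widetilde A_u(\theta_i)$. The resulting model satisfies LI. \hfill$\square$

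\medskip
Now suppose $p\notin\cI_v$. By \eqref{eq:perp} there is a solution with $z_v=0$ and $p'r\ne0$. Take $\eta=(m_v-\nu m_v)\nu$. Lemma 1 then changes $\mu_v(p)$ by $\varepsilon\,(p'r)\,\mathrm{Var}_\nu(m_v)$, which is nonzero for $\varepsilon\neq0$. This proves (ii). \hfill$\square$

\subsubsection*{Proof of Proposition 2}

With $K$ types, \eqref{eq:sys} is a finite linear system with one equation for each incidence $(e,u)$, $u\in e$. For a nonempty set $X$ of incidences, let $\cE(X)$ and $V(X)$ be the routes and cells that appear in it. Put
\begin{align*}
f(X)=|\cE(X)|+K|V(X)|-K .
\end{align*}
I use the following result of Whiteley (1989), known as the picture theorem. \emph{For any finite incidence structure and generic points $t_e\in\R^{K-1}$, consider the equations $r_e=(t_e',1)z_u$ in the unknowns $r_e\in\R$ and $z_u\in\R^K$. The equations indexed by a set of incidences are linearly independent if and only if every nonempty subset $X$ of that set satisfies $|X|\le f(X)$.}

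Take $t_e$ to be the first $K-1$ coordinates of $w_e$. Then $w_e$ is a fixed invertible linear transformation of $(t_e',1)'$, so the theorem applies to \eqref{eq:sys} for almost every $(w_e)$. The next lemma is a standard consequence, proved here for completeness.

\begin{description}
\item[Lemma] 2: Let the routes be any indexed family of nonempty sets that covers $V$. For almost every $(w_e)$, the solution space of \eqref{eq:sys} has dimension $\max_{\cP}D(\cP)$. Here $D(\cP)=K|\cP|-\cross(\cP)$ and $\cP$ ranges over partitions of $V$.
\end{description}

\noindent\emph{Proof.} Requiring $z$ to be constant on the blocks of $\cP$ leaves $|\cE|+K|\cP|$ unknowns and $\sum_e|\cP(e)|$ equations. The dimension is therefore at least $D(\cP)$.

For the reverse inequality, let $X^*$ index a maximal independent set of equations. Call a nonempty $X\subseteq X^*$ tight if $|X|=f(X)$. Singletons are tight. If tight sets $X$ and $X'$ share a cell, their union is tight. When they intersect, this follows from
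\begin{align*}
|X\cup X'|\ge f(X)+f(X')-f(X\cap X')\ge f(X\cup X').
\end{align*}
When they are disjoint, it follows from $f(X\cup X')\le f(X)+f(X')$, which holds because they share a cell. So the maximal tight sets partition $X^*$ and have disjoint sets of cells.

Take an incidence $(e,u)\notin X^*$. By maximality, some nonempty $X\subseteq X^*$ has
\begin{align*}
|X|+1>f(X\cup\{(e,u)\})\ge f(X)\ge|X| .
\end{align*}
Thus $X$ is tight and already involves both $e$ and $u$. It follows that the cell sets of the maximal tight sets form a partition $\cP$ of $V$, and that each maximal tight set involves every route meeting its block. Summing $f$ over these sets gives $|X^*|=\sum_e|\cP(e)|+K|V|-K|\cP|$. The solution space has dimension $|\cE|+K|V|-|X^*|=D(\cP)$. \hfill$\square$

\medskip
Fix $(w_e)$ outside the null sets of Lemma 2 for the finitely many families used below. I claim that
\begin{align}
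e\text{ reaches }v\iff r_e=w_ez_v\text{ for every solution of \eqref{eq:sys}}.\label{eq:reach}
\end{align}

Suppose first that $e$ meets a $K$-connected set $U$ containing $v$. Apply Lemma 2 to the nonempty intersections of the routes with $U$. By \eqref{eq:conn} the solution space has dimension $K$. The solutions with $z$ constant across cells already have this dimension, so $z$ is constant on $U$. For $u\in e\cap U$ we get $r_e=w_ez_u=w_ez_v$.

Conversely, suppose the right side of \eqref{eq:reach} holds. We may assume $v\notin e$. Replacing $e$ by $e\cup\{v\}$ leaves the solution space unchanged. It lowers $D(\cP)$ by one if $e$ misses the block of $v$, and otherwise leaves $D(\cP)$ unchanged. By Lemma 2 the maximum is the same for both families. So some maximizer $\cP$ of the original $D$ has $e$ meeting the block $U$ of $v$. Refining $U$ by a partition $\cP'$ changes $D$ by $K(|\cP'|-1)-\cross(\cP')$, and this cannot be positive. Hence $U$ is $K$-connected, which proves \eqref{eq:reach}.

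From any solution we may subtract the constant solution with value $z_v$. Together with \eqref{eq:perp}, statement \eqref{eq:reach} therefore says that $e$ reaches $v$ exactly when the unit vector of $e$ lies in $\cI_v$. Proposition 1(i) now gives part (i) and the ``if'' direction of part (ii).

For the ``only if'' direction, suppose some route in $F$ fails to reach $v$; the case of $v'$ is symmetric. Then $\cI_v$ meets the simplex on $F$ in a null set. For $p$ outside this set, choose a solution with $z_v=0$ and $p'r\ne0$. The choice depends only on the compositions and $p$. By Lemma 1, the derivative of $\widetilde\mu_v(p)-\widetilde\mu_{v'}(p)$ at $\varepsilon=0$ is
\begin{align*}
\eta\big[(p'r)\,m_v-(p'r-w_pz_{v'})\,m_{v'}\big].
\end{align*}
Since $K\ge2$ and $p'r\ne0$, the vector in brackets is nonconstant across types for almost every $(m_v,m_{v'})$. Generic compositions have full support, so $\nu$ does too, and some admissible $\eta$ makes the derivative nonzero. The effect is then not identified. The exceptional sets are semialgebraic, so by Fubini's theorem they are jointly null. \hfill$\square$

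\subsubsection*{Proof of Corollaries 1--3}

\emph{Corollary 1.} Every cell enters some within-period effect. By Proposition 2, all these effects are identified exactly when every route reaches every cell. This holds if $V$ is $K$-connected.

Conversely, suppose every route reaches every cell. Some route omits some cell, so there is a $K$-connected set with at least two cells. A two-block partition of that set shows $|\cE|\ge K$, so generic compositions span $\R^K$. By \eqref{eq:reach}, every solution has $w_ez_u=w_ez_v$ for all $e,u,v$, so $z$ is constant across cells. Lemma 2 then gives $\max_\cP D(\cP)=K$, which is \eqref{eq:conn} for $V$.

Now let $T=2$ and take all mover routes. If $J\le2K$, the partition into single cells violates \eqref{eq:conn}, because $J(J-1)<K(2J-1)$. If $J\ge2K+1$, the graph is connected and vertex-transitive with degree $J-1$. Its edge connectivity therefore equals $J-1\ge2K$ (Godsil and Royle, 2001, Section 3.3). Each block of a nontrivial partition has at least $2K$ edges leaving it, so $\cross(\cP)\ge K|\cP|$.

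\medskip\noindent\emph{Corollary 2.} Eliminating $r$ from \eqref{eq:sys} leaves one equation $w_e(z_v-z_u)=0$ for each route $e=\{u,v\}$. By Lemma 2, some minor of order $K(|V|-1)$ of this system is a nonzero polynomial in the compositions. It is multilinear in the vectors $w_e$ that enter it, so their normalizing constants can be dropped.

Because the $\gamma_\theta$ are distinct, the vectors $\big(a_u(\theta)a_v(\theta)\exp(-\gamma_\theta C_e)\big)_\theta$ span $\R^K$ as $C_e$ varies. The minor is thus an analytic function of the costs that is not identically zero. For almost every cost vector, all solutions then have constant $z$. By \eqref{eq:perp}, $\cI_v=\R^{\cE}$ for every $v$, and Proposition 1(i) applies.

\medskip\noindent\emph{Corollary 3.} For almost every $(w_e)$, the map $z\mapsto(w_e(z_{u'}-z_u))_{e=\{u,u'\}}$, with $u$ the origin, has only constant $z$ in its kernel. This has two consequences. First, $\cN^\perp=\{(w_ez)_e:z\in\R^K\}$, so $\cN=\{a:\sum_ea_ew_e=0\}$. Second, the range of the transposed map consists of all families of vectors in $\R^K$, indexed by cells, that sum to zero.

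There is therefore an $\omega$ such that $\sum_{e\in\cE_u}\omega_ew_e$ equals $w_p$ at $u=v$, equals $-w_p$ at $u=v'$, and is zero at all other cells. Write $\omega^u$ for $\omega$ with its entries outside $\cE_u$ set to zero. By the first consequence, these conditions are equivalent to
\begin{align*}
\omega^v-p\in\cN,\qquad\omega^{v'}+p\in\cN,\qquad\omega^u\in\cN\ \text{ for }u\ne v,v' .
\end{align*}
These conditions involve only observables. They imply the same relations among compositions in every model that generates the data. Multiplying the route means of \eqref{eq:growth} by $\omega_e$ and summing gives the result. \hfill$\square$

\subsubsection*{Proof of Proposition 3(i)}

For feasible $(x,\beta)$, let $Z_v(\theta)=\int\phi_v\,dA_v(\theta)$. The equality constraint and the interpolation property give $\langle\beta_v,Z_v(\theta)\rangle=m_v(\theta)$. By RS, for nonrandom $x$,
\begin{align*}
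Q(x):=E[\widehat Q(x)]=\frac1{|\cE|}\sum_{e=\{u,v\}}E\|w_e(Z_v-Z_u)\|^2 .
\end{align*}

\noindent\emph{Step 1: Uniform convergence.} For mover $i$ on a route $e$ from $u$ to $v$, define $\xi_{ei}\in\R^{|V|L}$. It has entry $\psi_\ell(S_{ei}^v)$ at $(v,\ell)$, entry $-\psi_\ell(S_{ei}^u)$ at $(u,\ell)$, and zeros elsewhere, so $\|\xi_{ei}\|_1=2$. With $\widehat M=|\cE|^{-1}\sum_e\xi_{e1}\xi_{e2}'$, we have $\widehat Q(x)=\sum_{a,b}\widehat M_{ab}\langle x_a,x_b\rangle$, where $a$ and $b$ range over pairs $(v,\ell)$.

Grothendieck's inequality states that, for any real matrix $M$ and vectors of norm at most one, $|\sum_{a,b}M_{ab}\langle x_a,x_b\rangle|\le2\max\sigma'M\widetilde\sigma$. The maximum is over vectors $\sigma,\widetilde\sigma$ with entries $\pm1$. Apply this to $M=\widehat M-E\widehat M$.

For each of the $4^{|V|L}$ sign pairs, $\sigma'\widehat M\widetilde\sigma$ is an average of $|\cE|$ independent variables in $[-4,4]$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
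\begin{align*}
E\sup_x|\widehat Q(x)-Q(x)|\le2B^2\sqrt{\frac{32\,|V|L\log4}{|\cE|}}\le20B^2\sqrt{L/d}.
\end{align*}
If $x^*$ minimizes $Q$, then $E[\widehat Q(\widehat x)]\le E[\widehat Q(x^*)]=\alpha$. Hence
\begin{align}
E[Q(\widehat x)]\le\alpha+20B^2\sqrt{L/d}.\label{eq:risk}
\end{align}

\noindent\emph{Step 2: From routes to all pairs of cells.} Define the Hilbert seminorm $\|Z\|_*^2=|\cE|^{-1}\sum_fE\|w_fZ\|^2$, and let $\bar w_e=E[w_e]$. Jensen's inequality and RO, applied to each coordinate, give for every bounded $Z$
\begin{align}
c\|Z\|_*^2\le E\|w_eZ\|^2,\qquad\|\bar w_eZ\|^2\le E\|w_eZ\|^2\le c^{-1}\|Z\|_*^2 .\label{eq:ro}
\end{align}
Put $\Gamma_u=\sum_v\pi_v\|Z_u-Z_v\|_*^2$. The variational characterization of $\lambda$ extends coordinatewise to any Hilbert seminorm. It yields
\begin{align}
\sum_u\pi_u\Gamma_u\le\frac1{\lambda|\cE|}\sum_{e=\{u,v\}}\|Z_u-Z_v\|_*^2\le\frac{Q(x)}{c\lambda}.\label{eq:poinc}
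\end{align}
Inequalities \eqref{eq:ro} and \eqref{eq:poinc} are deterministic and hold for every feasible $x$. From now on I evaluate them at $\widehat x$.

\medskip\noindent\emph{Step 3: The estimates.} Fix a nonrandom $p$ whose routes leave from $n_p$ distinct origins. Let
\begin{align*}
\widehat F_{u\ell}=\sum_{e:\,o(e)=u}p_e\,\frac12\sum_{i=1}^2\psi_\ell(S_{ei}^u),\qquad F_{u\ell}=E[\widehat F_{u\ell}] .
\end{align*}
Since $\langle\widehat\beta_v,Z_v\rangle=m_v$,
\begin{align*}
\widehat\mu_v(p)-\mu_v(p)={}&\sum_ep_e\big\langle\widehat\beta_v,\bar w_e(Z_{o(e)}-Z_v)\big\rangle\\
&+\sum_{u,\ell}(\widehat F_{u\ell}-F_{u\ell})\langle\widehat\beta_v,\widehat x_{u\ell}\rangle+\sum_ep_e(\bar w_e-w_e)m_v .
\end{align*}
By Jensen's inequality and \eqref{eq:ro}, the square of the first term is at most $c^{-1}\sum_ep_e\|Z_{o(e)}-Z_v\|_*^2$. The second term is at most $B\|\widehat F-F\|_1$ in absolute value. By Cauchy--Schwarz and independence across routes, $E\|\widehat F-F\|_1^2\le n_pL\sum_ep_e^2$. The third term has second moment at most $\sum_ep_e^2$. Therefore
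\begin{align}
MSE(p)\le\frac3c\sum_ep_e\,E[\Gamma_{o(e)}]+6B^2L\,n_p\sum_ep_e^2 .\label{eq:mse}
\end{align}

If $p_e\le\kappa/|\cE|$, then $\sum_ep_e\Gamma_{o(e)}\le2\kappa\sum_u\pi_u\Gamma_u$ and $n_p\sum_ep_e^2\le2\kappa/d$. By \eqref{eq:risk} and \eqref{eq:poinc},
\begin{align*}
MSE(p)\le\kappa\left[\frac{6\alpha+120B^2\sqrt{L/d}}{c^2\lambda}+\frac{12B^2L}{d}\right]\le\kappa\tau .
\end{align*}
The last step uses $L\le d$ and $c^2\lambda\le2$.

For $p=p^u$ we have $n_p=1$ and $\sum_ep_e^2=1/d_u$. Averaging \eqref{eq:mse} over origins with weights $d_u/|\cE|$ gives the same bracketed bound. This proves \eqref{eq:matrix}. \hfill$\square$

\subsubsection*{Proof of Proposition 3(ii)}

Fix $\varepsilon\in(0,1)$. I construct a feasible point with $Q\le232\varepsilon^2$, for all $B$ and $n$ above thresholds that depend only on $\varepsilon$, $q$, and $\delta(\cdot)$. The dimension used in the construction is immaterial, because $|V|(L+1)$ vectors can always be placed isometrically in $\R^{|V|(L+1)}$. Write $A_uf(\theta)=\int f\,dA_u(\theta)$.

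\medskip\noindent\emph{Step 1: Finitely many mean functions approximate the rest.} The probability measures on $[0,1]^q$ are compact under $W$. Partition them into $N$ sets of diameter at most $\delta(\varepsilon)$. Fix one cell $u_0$ and pull this partition back to $\Theta$ through $\theta\mapsto A_{u_0}(\theta)$. By UC applied to point masses, every $m_v$ varies by at most $\varepsilon$ on each piece.

Choose a point in each nonempty piece, and round the values of $m_v$ at these points down to multiples of $\varepsilon$. At most $H=(\lfloor1/\varepsilon\rfloor+1)^N$ patterns arise. Two functions with the same pattern differ by at most $3\varepsilon$ everywhere. So we can choose $g_1,\dots,g_H$ among the $m_v$, and an index $h(u)$ for each cell, such that $\|m_u-g_{h(u)}\|_\infty\le3\varepsilon$.

\medskip\noindent\emph{Step 2: Each $g_h$ can be approximated from every cell.} Put $\varepsilon'=\varepsilon/\sqrt H$ and $\Lambda=1/\delta(\varepsilon')$. Since $0\le g_h\le1$, UC implies that for all $w,w'$ and every cell $u$,
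\begin{align*}
(w-w')g_h\le\varepsilon'+\Lambda\,W(wA_u,w'A_u).
\end{align*}
Let $\mathcal F$ be the set of $\Lambda$-Lipschitz functions on $[0,1]^q$ that vanish at zero. It is convex and compact in the sup norm. By Kantorovich--Rubinstein duality, the last display says
\begin{align*}
\sup_{w,w'}\ \min_{f\in\mathcal F}\ (w-w')(g_h-A_uf)\le\varepsilon' .
\end{align*}
The payoff is affine in $(w,w')$, and is affine and continuous in $f$. The minimax theorem of Fan (1953) therefore lets us exchange the supremum and the minimum. Taking point masses, we find $f\in\mathcal F$ for which $g_h-A_uf$ varies by at most $\varepsilon'$ over $\Theta$.

Adding a constant to $f$ gives a $\Lambda$-Lipschitz function $f_{uh}$ with $\|A_uf_{uh}-g_h\|_\infty\le\varepsilon'$ and $\|f_{uh}\|_\infty\le2+\Lambda$. When $n\ge\Lambda/\varepsilon'$, its grid interpolant $f_{uh}^n$ satisfies $\|A_uf^n_{uh}-g_h\|_\infty\le2\varepsilon'$.

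\medskip\noindent\emph{Step 3: A feasible point.} Let $\iota_h$ denote the unit vectors of $\R^{H+1}$, and set
\begin{align*}
x_{u\ell}=\sqrt2\,\big(f_{u1}(s_\ell),\dots,f_{uH}(s_\ell),\ y_\ell-f_{u,h(u)}(s_\ell)\big),\qquad\beta_u=\frac{\iota_{h(u)}+\iota_{H+1}}{\sqrt2}.
\end{align*}
Then $\langle\beta_u,x_{u\ell}\rangle=y_\ell$ and $\|\beta_u\|=1$. The point is feasible once $B\ge\sqrt{2(H+1)}\,(3+\Lambda)$.

For $h\le H$, coordinate $h$ of $Z_u/\sqrt2$ is within $2\varepsilon'$ of $g_h$. The last coordinate is at most $3\varepsilon+2\varepsilon'\le5\varepsilon$ in absolute value. Hence, for all $u$, $v$, and $\theta$,
\begin{align*}
\|Z_u(\theta)-Z_v(\theta)\|^2\le2\big(16H\varepsilon'^2+100\varepsilon^2\big)=232\varepsilon^2 .
\end{align*}
So $\alpha(B,n)\le232\varepsilon^2$, which proves (ii). The final claim of the proposition follows from the definition of $\tau$. \hfill$\square$

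\medskip
For the finite-type rate stated in the text, suppose the $K\times L$ matrix for each cell $u$ has $K$th singular value at least $\sigma_0>0$. Let $f_{u\ell}\in\R^K$ be the rows of its pseudoinverse, so that $\|f_{u\ell}\|\le1/\sigma_0$. Take
\begin{align*}
x_{u\ell}=\sqrt{K+1}\,\big(f_{u\ell},\ y_\ell-m_u'f_{u\ell}\big),\qquad\beta_u=\frac{(m_u,1)}{\sqrt{K+1}}.
\end{align*}
This point is feasible for a $B$ that depends only on $K$ and $\sigma_0$. It has $Z_u(\theta)=\sqrt{K+1}\,\iota_\theta$ in every cell, so $\alpha=0$.

\subsubsection*{Proof of Proposition 4}

Let $\sigma_k=1$ for treatments in the first group and $\sigma_k=-1$ for those in the second. Let $\Theta=\{0,1\}$ and $S_i^v=Y_i^v\in\{0,1\}$. In both models, a route $e$ into treatment $k$ has
\begin{align*}
w_e(1)=\tfrac12+\tfrac18\sigma_k+\tfrac18\zeta_e ,
\end{align*}
where the $\zeta_e$ are independent fair signs. Movers are drawn independently given the compositions. In both models every origin cell has $m_u(\theta)=\frac14+\frac\theta2$. The models differ as follows:
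\begin{itemize}
\item In the first, $m_{(k,1)}(\theta)=\frac14+\frac\theta2$, and a mover's two outcomes are independent given $\theta$.
\item In the second, $m_{(k,1)}(\theta)=\frac38+\frac{\sigma_k}{32}+\frac\theta4$, and her two outcomes have covariance $\frac{15}{512}$ given $\theta$.
\end{itemize}
The second model is well defined, because under independence each of the four outcome pairs would have probability at least $\frac{11}{128}>\frac{15}{512}$.

The type of a single mover into $k$ has mean $\frac12+\frac{\sigma_k}8$ and variance $\frac{15}{64}$. In both models, each of her outcomes therefore has mean $\frac12+\frac{\sigma_k}{16}$. Their covariance is $\frac14\cdot\frac{15}{64}$ in the first model and $\frac18\cdot\frac{15}{64}+\frac{15}{512}$ in the second, and these are equal. Two means and a covariance determine the law of a binary pair, and routes are independent. So the data have the same distribution in the two models. The effect of a first-group treatment relative to a second-group treatment is $0$ for every type in the first model, and $\frac1{16}$ for every type in the second.

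Assumptions LI, C, and RS hold by construction. The matrix $E[w_ew_e']$ has determinant $\frac1{64}$ and trace at most one, so RO holds with $c=\frac1{64}$. Every $m_v$ has slope $\frac14$ or $\frac12$ in $\theta$, so UC holds with $\delta(\varepsilon)=\varepsilon/2$. Finally, setting $\zeta_e=0$ leaves the law of a single mover unchanged and makes movers on a route independent. The two models then agree for any number of movers, as claimed in the text. \hfill$\square$

\end{document}
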